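\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Add}{\operatorname{Add}}
\newcommand{\bAdd}{\underline{\operatorname{Add}}}
\newcommand{\bR}{\underline{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Number of Additions for Multiplying Matrices with Free Multiplications and Divisions:\\ Exponent $\omega$, and Exactly 18 for $3 \times 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Strassen's algorithm for $2 \times 2$ matrices saves one multiplication at the price of extra additions, and much recent work aims to lower the corresponding price for $3 \times 3$ matrices. The opposite trade is poorly understood: how few additions suffice if multiplications and divisions are free? In 1972 Kirkpatrick proved a lower bound of $(2n-1)(n-1)$ for $n \times n$ matrices. For $n=3$ this is 10, while the naive algorithm uses 18.

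In this work we show, over every field, that an arithmetic circuit with $s$ additions and any number of multiplications and divisions for the $n \times n$ product yields a bilinear algorithm of rank at most $s+n^2$ over the algebraic closure. The least number of additions is therefore $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The same holds for the determinant. We then show that $3 \times 3$ matrices require exactly 18 additions, that the naive algorithm also has the fewest additions whenever one of the three dimensions is at most 2, and that $n \times n$ matrices require at least $4(n-1)^2$. For approximate computation over $\mathbb{C}$, the least number of additions equals the border rank up to a constant factor. Among bilinear algorithms, the naive one has the fewest additions for all $n \le 6$.
\end{abstract}

\section{Introduction}

Strassen~\cite{Str69} multiplied $2 \times 2$ matrices with seven multiplications instead of eight. Any bilinear algorithm that does this needs 15 additions\footnote{Subtractions are counted as additions throughout.} instead of four~\cite{Pro76,Bsh95}. The number of multiplications of a bilinear algorithm is its rank.

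For $3 \times 3$ matrices, Laderman~\cite{Lad76} reached rank 23. M{\aa}rtensson, Stankovski Wagner and Stapleton~\cite{MSS26} gave a rank 23 algorithm with 59 additions. This count has since been lowered to 56~\cite{Sun26} and 55~\cite{KI26,Sid26}, and to 51 if changes of basis are not charged~\cite{SP26}. In all of these works the multiplications are minimized first and the additions second.

Now reverse the priorities. Let multiplications and divisions be free, and ask for the least number of additions. Such an algorithm need not be bilinear. It may use commutativity, Schur complements, or identities of very high degree, and it is not clear that rank has any bearing on it. Lower bounds in this model were developed by Kirkpatrick~\cite{Kir72} and by Kedem and Kirkpatrick~\cite{KK77}, using independence arguments. For an $l \times m$ matrix times an $m \times n$ matrix, the best bound that we know of is $(l+n-1)(m-1)$~\cite{Kir72}. It matches the naive count $l(m-1)n$ for matrix--vector products, but it is always smaller than the number of inputs.

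In this work we show that additions are governed by tensor rank after all, and we use this to find exact values.

We first fix the model. A \emph{circuit} over a field $F$ starts from variables and arbitrary constants of $F$ and applies $+,-,\times,/$. Its values are formal rational functions, and it never divides by the zero function. We write $\Add(f)$ for the least number of additions in a circuit whose values include all outputs of $f$, and $\Add(l,m,n)$ when $f$ is the product of an $l \times m$ and an $m \times n$ matrix. Rank $R$ and border rank $\bR$ are taken over the algebraic closure of $F$, and $\omega$ is the exponent of matrix multiplication over $F$.

\begin{theorem}\label{thm:rank}
Over every field, a bilinear map $f$ with $M$ outputs satisfies
\[
\Add(f) \ge R(f)-M .
\]
Moreover, $\frac12 n^{\omega} \le \Add(n,n,n) \le n^{\omega+o(1)}$ for $n \ge 2$, and the $n \times n$ determinant satisfies $\frac13 \lfloor n/3 \rfloor^{\omega} \le \Add(\det_n) \le n^{\omega+o(1)}$.
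\end{theorem}

Thus no amount of multiplying and dividing can improve the exponent of the number of additions. In small dimensions nothing at all can be saved.

\begin{theorem}\label{thm:exact}
Over every field the following hold.
\begin{enumerate}
\item[(a)] $\Add(3,3,3)=18$.
\item[(b)] $\Add(l,m,n)=l(m-1)n$ whenever $\min(l,m,n) \le 2$.
\item[(c)] $\Add(l,m,n) \ge 2(l+n-2)(m-1)$ whenever $l,n \ge 2$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) settle all formats with dimensions up to three. By (b), applying a matrix to two vectors takes exactly twice as many additions as applying it to one. The analogous statement for multiplications is false~\cite{HK71}.

Theorem~\ref{thm:rank} has a converse for approximate computation. Over $\mathbb{C}$, let $\bAdd(f)$ be the least $s$ such that $f$ is a limit, uniformly on compact sets, of rational maps $f'$ with $\Add(f') \le s$.

\begin{theorem}\label{thm:border}
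A complex bilinear map $f$ with $N$ inputs and $M$ outputs satisfies
\[
\bR(f)-M \le \bAdd(f) \le 4\bR(f)+2N+M .
\]
In particular, $\bAdd(f)=\Theta(\bR(f))$ for $n \times n$ matrix multiplication.
\end{theorem}

Finally, for bilinear algorithms, which is the model of~\cite{MSS26}, the exact values extend further.

\begin{theorem}\label{thm:bilinear}
If $1/l+1/m+1/n \ge 1/2$, then every bilinear algorithm for the $l \times m \times n$ product, of any rank and over any field, has at least $l(m-1)n$ additions. This covers $n \times n$ matrices for all $n \le 6$.
\end{theorem}

Some restriction on the size is necessary. One level of the 15-addition algorithm multiplies $26 \times 26$ matrices with 16731 additions, against the naive 16900. The bounds for small square matrices are listed in Table~\ref{tab:bounds}. They leave the number of multiplications unrestricted, so they do not decide whether 55 is optimal at rank 23.

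\begin{table}[ht!]
\centering
\begin{tabular}{lrrrrr}
\toprule
$n$ & 2 & 3 & 4 & 5 & 6\\
\midrule
Naive algorithm & 4 & 18 & 48 & 100 & 180\\
Lower bound of~\cite{Kir72} & 3 & 10 & 21 & 36 & 55\\
Theorem~\ref{thm:exact}, all circuits & 4 & 18 & 36 & 64 & 100\\
Theorem~\ref{thm:bilinear}, bilinear algorithms & 4 & 18 & 48 & 100 & 180\\
\bottomrule
\end{tabular}
\caption{Additions for multiplying $n \times n$ matrices.}
\label{tab:bounds}
\end{table}

The idea behind Theorems~\ref{thm:rank}--\ref{thm:border} is to pass to logarithmic coordinates. There, multiplications and divisions are linear, and each addition contributes a single rank-one term to the second derivative. This mirrors Strassen's elimination of divisions~\cite{Str73}, with the roles of the operations exchanged. Hessians at a well-chosen point were used for a different lower bound by Mignon and Ressayre~\cite{MR04}, and the reduction of matrix multiplication to the determinant, for multiplicative complexity, is due to Baur and Strassen~\cite{BS83}. To bound the rank of the resulting tensor we combine the substitution method (see~\cite{BCS97}) with matroid union, Sylvester's rank inequality as used by Kruskal~\cite{Kru77}, and the Koszul flattenings of Landsberg and Ottaviani~\cite{LO15}, which generalize Strassen's equations~\cite{Str83}. No computer search is involved.

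\section{From Additions to Rank}\label{sec:rank}

Enlarging the field can only lower $\Add$, so for lower bounds we take $F$ algebraically closed. Let $K=F(x_1,\dots,x_N)$ and $\theta_i=x_i\,\partial/\partial x_i$. For nonzero $g \in K$, define a linear form and a bilinear form on $K^N$ by
\[
\nabla g=\bigl(\theta_i g/g\bigr)_i, \qquad Hg=\bigl(\theta_i(\theta_j g/g)\bigr)_{i,j}.
\]
We call $Hg$ the \emph{logarithmic Hessian}. It is defined in every characteristic.

\begin{lemma}\label{lem:hessian}
Suppose that nonzero $f_1,\dots,f_M \in K$ are computed with $s$ additions. Then there are linear forms $\ell_1,\dots,\ell_s$ on $K^N$ such that every $Hf_e$ lies in the $K$-span of $\ell_1 \otimes \ell_1,\dots,\ell_s \otimes \ell_s$. Hence the tensor $(Hf_e)_e$ has rank at most $s$ over $K$.
\end{lemma}

\begin{proof}
Operations with value zero can be removed without increasing the number of additions, and $g-h=g+(-1)h$. So let the additions be $g_t+h_t$ for $t=1,\dots,s$, with all values nonzero. Put $\ell_t=\nabla g_t-\nabla h_t$.

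We show by induction that the logarithmic Hessian of every value lies in the span. It vanishes for variables and constants, and $H(gh^{\pm1})=Hg \pm Hh$. For a sum, put $\pi=g_t/(g_t+h_t)$. Then
\[
\nabla(g_t+h_t)=\pi\nabla g_t+(1-\pi)\nabla h_t \quad\text{and}\quad (\theta_i\pi)_i=\pi(1-\pi)\ell_t .
\]
Differentiating the first identity gives
\[
H(g_t+h_t)=\pi Hg_t+(1-\pi)Hh_t+\pi(1-\pi)\,\ell_t \otimes \ell_t . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $f_e(a,b)$ be the outputs, which we may assume nonzero. Take a direction $\alpha$ in the $a$-variables and a direction $\beta$ in the $b$-variables, and put $X_i=a_i\alpha_i$ and $Y_j=b_j\beta_j$. Direct differentiation gives
\begin{equation}\label{eq:recover}
f_e(X,Y)=f_e(a,b)\,Hf_e(\alpha,\beta)+\frac{f_e(X,b)\,f_e(a,Y)}{f_e(a,b)} .
\end{equation}
The last term is one product of a linear form in $X$ and a linear form in $Y$. By Lemma~\ref{lem:hessian}, $f$ has rank at most $s+M$ over $K$. Specializing $(a,b)$ to a point over $F$ where no denominator vanishes gives $R(f) \le s+M$.

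We use the following standard facts~\cite[Chapters 15 and 16]{BCS97}. The exponent $\omega$ is unchanged by field extension. Both the rank and the border rank of the $n \times n$ product are at least $n^\omega$. The product and the determinant can be computed with $n^{\omega+o(1)}$ operations. Thus $\Add(n,n,n) \ge n^\omega-n^2$. Theorem~\ref{thm:exact}(c), proved in Section~\ref{sec:tensor}, gives $\Add(n,n,n) \ge n^2$ for $n \ge 2$. The average of these two bounds is $\frac12 n^\omega$.

For the determinant we differentiate once more. Let $g=\det_n$ be computed with $s$ additions. By the proof of Lemma~\ref{lem:hessian},
\[
Hg=\sum_t c_t\,\ell_t \otimes \ell_t, \qquad (\theta_i\ell_{t,j})_{i,j}=Hg_t-Hh_t=\sum_u c_{tu}\,\ell_u \otimes \ell_u
\]
for some $c_t,c_{tu} \in K$. With $m_u=\sum_t c_tc_{tu}\ell_t$, the product rule gives
\[
\bigl(\theta_i\theta_j(\theta_kg/g)\bigr)_{i,j,k}=\sum_u \Bigl((\theta_ic_u)_i \otimes \ell_u \otimes \ell_u+\ell_u \otimes \ell_u \otimes m_u+\ell_u \otimes m_u \otimes \ell_u\Bigr).
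\]
So this tensor has rank at most $3s$ over $K$.

Choose disjoint index sets $I_1,I_2,I_3$ of size $\lfloor n/3 \rfloor$. Restrict the three arguments of the tensor to matrices $X,Y,Z$ supported on $I_1 \times I_2$, $I_2 \times I_3$ and $I_3 \times I_1$. These involve disjoint sets of variables, so after rescaling coordinates each $\theta_i$ becomes $\partial/\partial x_i$. If $P$ is the inverse of the input matrix, the restricted tensor is
\[
\tr(PXPYPZ)+\tr(PYPXPZ).
\]
It has rank at most $3s$ on a dense open set of inputs, and hence border rank at most $3s$ at the identity matrix. There it equals $\tr(XYZ)$, because $YX=0$. Therefore $3s \ge \lfloor n/3 \rfloor^\omega$.
\end{proof}

The upper bound in Theorem~\ref{thm:border} uses products of factors $1+\varepsilon x$ to form sums, a device that also appears in Kumar's work on depth-three circuits~\cite{Kum20}.

\begin{proof}[Proof of Theorem~\ref{thm:border}]
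Again assume that the outputs are nonzero, and fix a point where all inputs and outputs of $f$ are nonzero. Let $f' \to f$ with $\Add(f') \le s$. By Lemma~\ref{lem:hessian}, $(Hf'_e)_e$ has rank at most $s$ at generic points, so it has border rank at most $s$ at our point once $f'$ is close to $f$. Locally uniform convergence implies convergence of derivatives, so the same holds for $(Hf_e)_e$. Now~\eqref{eq:recover} gives $\bR(f) \le s+M$.

Conversely, let $r=\bR(f)$. Then $f$ is a limit of maps $c\sum_{t=1}^r w_tu_tv_t$, where $c$ is a scalar and the output vectors $w_t$ and the linear forms $u_t,v_t$ have coefficients in $\mathbb{Z}[\mathrm{i}]$. It suffices to approximate one such map.

Compute $1+\varepsilon x_j$ and $1+\mathrm{i}\varepsilon x_j$ with $2N$ additions. For every linear form $u$ over $\mathbb{Z}[\mathrm{i}]$, a product of integer powers of these values is $P_u=\exp(\varepsilon u+O(\varepsilon^2))$. The function $\psi(P)=(1+P)^2/(4P)$ costs one addition and satisfies $\psi(e^y)=\exp(y^2/4+O(y^4))$. Hence
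\[
\psi(P_{u+v})/\psi(P_{u-v})=\exp\bigl(\varepsilon^2uv+O(\varepsilon^3)\bigr).
\]
Compute this for the pairs $(u_t,v_t)$ and $(\mathrm{i}u_t,v_t)$, using $4r$ additions. A product of integer powers of the results is $Y_e=\exp(\varepsilon^2\sum_t w_{t,e}u_tv_t+O(\varepsilon^3))$. Then $c(Y_e-1)/\varepsilon^2$ costs one more addition and tends to output $e$ as $\varepsilon \to 0$.

The last claim follows because the $n \times n$ product has border rank at least $2n^2-n$~\cite{LO15}.
\end{proof}

\section{The Logarithmic Hessian of a Matrix Product}\label{sec:tensor}

Let $C_{ik}=\sum_j A_{ij}B_{jk}$. We view the cells $e=(i,k)$ of $\mathbf{C}$ as the edges of a complete bipartite graph whose vertices are the $l$ rows and the $n$ columns. Let $E$ be the set of cells.

For a direction $(\alpha,\beta)$ put $u_j=\alpha_{ij}+\beta_{jk}$, and let $\pi_j=A_{ij}B_{jk}/C_{ik}$. Then $HC_{ik}$ is the form
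\[
q_e(u,u')=\sum_j \pi_ju_ju'_j-\Bigl(\sum_j \pi_ju_j\Bigr)\Bigl(\sum_j \pi_ju'_j\Bigr).
\]
Since the $\pi_j$ are nonzero and sum to 1, the radical of $q_e$ consists of the constant vectors. So $q_e$ is nondegenerate on $D=K^m/K(1,\dots,1)$, which has dimension $d=m-1$.

Attach the class of $(\alpha_{ij})_j$ to row $i$ and the class of $(-\beta_{jk})_j$ to column $k$. This maps the directions onto $X=\bigoplus_v X_v$, with one copy $X_v$ of $D$ for each vertex $v$. For $x \in X$, let $\delta_ex$ be the component at the row of $e$ minus the component at its column. By Lemma~\ref{lem:hessian}, $\Add(l,m,n)$ is at least the rank over $K$ of
\[
Q(z;x,x')=\sum_{e \in E} z_e\,Q_e(x,x'), \qquad Q_e(x,x')=q_e(\delta_ex,\delta_ex').
\]

From now on we only use that $K$ is infinite and that each $q_e$ is nondegenerate. For a subspace $Z \subseteq K^E$, let $\rho(Z)$ be the rank of $Q$ restricted to $z \in Z$. For $S \subseteq E$, we write $K^S$ for the corresponding coordinate subspace.

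\begin{lemma}[Peeling]\label{lem:peel}
Let $v$ be a vertex and $Z_v=\{z \in Z : z_e=0 \text{ for all } e \ni v\}$. If $\dim Z-\dim Z_v \ge 2$, then $\rho(Z) \ge \rho(Z_v)+2d$.
\end{lemma}

\begin{proof}
Write the restriction to $Z$ as $\sum_{t \in T} w_t(z)\lambda_t(x)\mu_t(x')$ with $|T|=\rho(Z)$. Let $U \subseteq X_v$ be a subspace. For $x \in U$ only the edges at $v$ contribute to $Q$, and for these edges the vectors $\delta_ex'$ can be chosen independently. Hence the map sending $x'$ to the form $Q(\cdot\,;\cdot,x')$ on $Z \times U$ has rank $(\dim Z-\dim Z_v)\dim U \ge 2\dim U$. So at least $2\dim U$ of the $\lambda_t$ are nonzero on $U$. The same holds for the $\mu_t$.

The restrictions of the $\lambda_t$ and of the $\mu_t$ to $X_v$ thus define two matroids of rank $d$ on $T$, with rank functions $r_1$ and $r_2$. By the matroid union theorem~\cite[Chapter 42]{Sch03}, they have disjoint bases if
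\[
|T \setminus T'| \ge (d-r_1(T'))+(d-r_2(T')) \quad \text{for all } T' \subseteq T .
\]
Take for $U$ the common kernel in $X_v$ of the $\lambda_t$ with $t \in T'$. This shows $|T \setminus T'| \ge 2(d-r_1(T'))$. Likewise $|T \setminus T'| \ge 2(d-r_2(T'))$, so the condition holds.

Let $T_1,T_2$ be disjoint bases. There are linear maps $\xi_1,\xi_2 : X \to X_v$ with $\lambda_t(x+\xi_1x)=0$ for $t \in T_1$ and $\mu_t(x'+\xi_2x')=0$ for $t \in T_2$. Substituting $x+\xi_1x$ and $x'+\xi_2x'$ removes $2d$ terms. For $z \in Z_v$ it does not change $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b) and (c)]
If $S$ is a forest, then $\sum_{e \in S}Q_e$ is a bilinear form of rank $d|S|$, so $\rho(K^S) \ge d|S|$. For (c), peel $l-2$ rows and then $n-1$ columns. A forest with two edges remains, so $\rho(K^E) \ge 2d(l+n-3)+2d=2d(l+n-2)$.

For (b), the naive algorithm gives the upper bound. If $l=1$ or $n=1$, then $E$ is a forest. Otherwise, if $l=2$ or $n=2$, the bound (c) equals $l(m-1)n$. If $m=2$, we use that the $ln$ forms $Q_e$ are linearly independent. The case $m=1$ is trivial.
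\end{proof}

\section{Multiplying $3 \times 3$ Matrices}\label{sec:three}

Let $l=m=n=3$, so that $d=2$. Peeling gives $\rho(K^E) \ge 16$. Theorem~\ref{thm:exact}(a) follows from the next proposition, which we prove at the end of the section.

\begin{proposition}\label{prop:18}
For all nondegenerate $q_e$, we have $\rho(K^E) \ge 18$.
\end{proposition}

The statement is invariant under permuting rows, permuting columns and transposing. A \emph{line} is a row or a column. The \emph{support} of a linear form $w=\sum_e w_ez_e$ is the set of cells with $w_e \ne 0$.

\subsection{Labellings}

Let $p \in \{1,2\}$, and let $L$ have basis $b_1,\dots,b_{2p+1}$. A \emph{labelling} assigns a vector $a_e \in L$ to each cell. It is \emph{admissible} for $Z$ if $\sum_e w_ea_e=0$ for every form $w$ that vanishes on $Z$. In that case the tensor $\sum_e a_e \otimes Q_e$ is a restriction of $Q$ on $Z$, so its rank is at most $\rho(Z)$.

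Identify $\Lambda^{2p+1}L$ with $K$. The Koszul flattening~\cite{LO15} is the bilinear form on $\Lambda^pL \otimes X$ given by
\[
\kappa_a(\eta \otimes x,\eta' \otimes x')=\sum_e (a_e \wedge \eta \wedge \eta')\,Q_e(x,x').
\]
For $b \ne 0$, the form $b \wedge \eta \wedge \eta'$ is a nondegenerate pairing on $\Lambda^p(L/Kb)$, which has dimension $\binom{2p}{p}$. A tensor of rank one therefore has a flattening of this rank, and for admissible $a$ we get
\begin{equation}\label{eq:koszul}
\operatorname{rank}\kappa_a \le \tbinom{2p}{p}\,\rho(Z).
\end{equation}

Let $\varphi$ assign an element of $\Lambda^pL$ to each vertex, and define $\delta_e\varphi$ as before. Call a labelling \emph{good on $S$} if it vanishes outside $S$ and the linear map
\[
\partial_a : \varphi \mapsto (a_e \wedge \delta_e\varphi)_{e \in S}
\]
has the largest possible rank, $\binom{2p}{p}|S|$. This is a Zariski-open condition on the labels in $S$. It is unaffected by multiplying labels by nonzero scalars. It says that the labels in $S$ are nonzero and that the classes of the $\delta_e\varphi$ in $\Lambda^p(L/Ka_e)$ can be prescribed arbitrarily.

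For a good labelling, $\kappa_a$ is the pullback of a nondegenerate form under a surjection. Its rank is $2\binom{2p}{p}|S|$, and its left and right radicals are $\ker\partial_a \otimes D$. By~\eqref{eq:koszul},
\begin{equation}\label{eq:good}
\rho(Z) \ge 2|S| \quad \text{if some labelling is good on $S$ and admissible for $Z$.}
\end{equation}

We need three good labellings.
\begin{enumerate}
\item[(G1)] $p=1$, $S$ is a $2 \times 2$ block, and its labels are nonzero and span $L$. Representatives of the prescribed classes can be chosen with alternating sum zero around the 4-cycle, so this labelling is good.
\item[(G2)] $p=1$, $S$ consists of two rows, and the labels in the three columns span the three coordinate planes of $L$. Each column requires the difference of the two row values of $\varphi$ to lie in a given translate of its plane. Three such translates meet, so this labelling is good.
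\item[(G3)] $p=2$, $S=E \setminus \{(3,3)\}$, and the labels are those of Table~\ref{tab:labels}. The verification is in the Appendix.
\end{enumerate}

\begin{table}[ht!]
\centering
\begin{tabular}{c|ccc}
$a_{ik}$ & $k=1$ & $k=2$ & $k=3$\\
\hline
$i=1$ & $b_1$ & $b_2$ & $b_5$\\
$i=2$ & $b_4$ & $b_3$ & $b_2+b_4$\\
$i=3$ & $b_5$ & $b_1+b_3$ & $0$
\end{tabular}
\caption{The labelling (G3). Note that $a_{13}=a_{31}$.}
\label{tab:labels}
\end{table}

\subsection{Restricting to a Hyperplane}

\begin{lemma}\label{lem:proper}
Let $S$ be a proper subset of $E$, and let the support of $w$ contain at least two cells of $S$. Then $\rho(K^S \cap \ker w) \ge 2|S|$.
\end{lemma}

\begin{proof}
We may assume that $w$ is supported in $S$. Adding a cell to $S$ then raises $\rho$ by at most 2, so we may also assume that $S=E \setminus \{(3,3)\}$.

Suppose that two cells of the support lie outside row 3. Peel row 3, and then a column containing neither of the two cells. The dimension of the subspace drops from 7 to 5 to 3. What remains is a three-dimensional space $Z'$, supported on a $2 \times 2$ block, on which none of the four coordinates vanishes identically. These coordinates, as elements of the dual of $Z'$, form an admissible labelling of type (G1). The total is at least $4+4+8=16$. The case of two cells outside column 3 is symmetric.

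Otherwise the support consists of one cell of row 3 and one cell of column 3, say $(3,1)$ and $(1,3)$. After rescaling $a_{31}$, the labelling (G3) is admissible, and~\eqref{eq:good} gives 16.
\end{proof}

\begin{lemma}\label{lem:large}
If the support of $w$ has at least three cells and is not contained in a line, then $\rho(\ker w) \ge 17$.
\end{lemma}

\begin{proof}
The support contains two cells in different rows and columns, say $(1,3)$ and $(3,1)$. No other cell shares a line with both $(1,1)$ and $(3,3)$. Exchanging the indices 1 and 3 in both rows and columns if necessary, we may therefore assume that the support has a third cell $f$ outside row 3 and column 3.

Let $p=2$, and consider the linear space of labellings with $a_{33}=0$ and $\sum_e w_ea_e=0$. We claim that it contains a labelling $a$ such that
\begin{enumerate}
\item[(i)] $a$ is good on $E \setminus \{(3,3)\}$, and
\item[(ii)] $a_{31},a_{32},a_{13},a_{23}$ are linearly independent.
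\end{enumerate}
Both conditions are open, so it suffices to satisfy them separately. For (ii), choose these four labels freely and solve for $a_f$. For (i), start from (G3), multiply all labels other than $a_{13}$ and $a_{31}$ by $\varepsilon$, and solve for $a_{31}=-(w_{13}/w_{31})b_5+O(\varepsilon)$. Up to rescaling of labels, this is (G3) with $a_{31}$ perturbed by $O(\varepsilon)$. It is good for all but finitely many $\varepsilon \in K$.

By (i), $\kappa_a$ has rank $2 \cdot 6 \cdot 8=96$. Let $\varphi$ be $a_{31} \wedge a_{32}$ at row 3 and zero elsewhere. Let $\varphi'$ be $a_{13} \wedge a_{23}$ at column 3 and zero elsewhere. Both lie in $\ker\partial_a$. Choose $\xi,\xi' \in D$ with $q_{33}(\xi,\xi') \ne 0$, and let $b$ complete the vectors in (ii) to a basis.

Define a second admissible labelling by $a'_{33}=b$, $a'_{31}=-(w_{33}/w_{31})b$, and zero elsewhere. The only cell with both $\delta_e\varphi \ne 0$ and $\delta_e\varphi' \ne 0$ is $(3,3)$. Hence
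\[
\kappa_{a'}(\varphi \otimes \xi,\varphi' \otimes \xi')=-(b \wedge a_{31} \wedge a_{32} \wedge a_{13} \wedge a_{23})\,q_{33}(\xi,\xi') \ne 0 .
\]
Border a nonsingular $96 \times 96$ submatrix of $\kappa_a$ by these two radical vectors. The corresponding $97 \times 97$ minor of $\kappa_{a+\varepsilon a'}=\kappa_a+\varepsilon\kappa_{a'}$ has a nonzero coefficient of $\varepsilon$. So some admissible labelling has a flattening of rank at least 97, and~\eqref{eq:koszul} gives $\rho(\ker w) \ge 97/6>16$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:18}}

Suppose that $Q=\sum_{t=1}^{17} w_t(z)\lambda_t(x)\mu_t(x')$ with all $w_t \ne 0$. (A shorter decomposition can be lengthened by splitting a term.) Then
\begin{equation}\label{eq:kill}
\rho(Z) \le 17-k \quad \text{if $k$ of the forms $w_t$ vanish on $Z$.}
\end{equation}
By Lemma~\ref{lem:large}, the support of each $w_t$ either lies in a line or consists of two cells in different rows and columns.

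\paragraph{Case 1: some form, say $w_1$, is supported in a line.}
We may assume that this line is row 1. Let $S$ consist of rows 2 and 3.

Suppose that the support of some $w_t$ has two cells in $S$. Then $Z=\ker w_1 \cap \ker w_t$ has dimension 7, and peeling row 1 leaves $K^S \cap \ker w_t$, of dimension 5. Lemmas~\ref{lem:peel} and~\ref{lem:proper} give $\rho(Z) \ge 4+12$, contradicting~\eqref{eq:kill}.

So the terms split into a nonempty set $T_0$, whose forms are supported in row 1, and sets $T_f$ for $f \in S$, whose forms involve $f$ and no other cell of $S$. In particular $Q_f$ is a combination of the $\lambda_t \otimes \mu_t$ with $t \in T_f$.

Let $V_e \subseteq X^*$ be the two-dimensional space of linear forms in $\delta_ex$. It is both the row space and the column space of $Q_e$. The spans of the $\lambda_t$ and of the $\mu_t$ over $t \in T_f$ contain $V_f$. Let their dimensions be $2+\sigma_f$ and $2+\tau_f$. Sylvester's rank inequality gives
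\[
2=\operatorname{rank}Q_f \ge (2+\sigma_f)+(2+\tau_f)-|T_f| ,
\]
that is, $|T_f| \ge 2+\sigma_f+\tau_f$. Summing over the six cells, with $\sigma=\sum_f\sigma_f$ and $\tau=\sum_f\tau_f$, we obtain
\begin{equation}\label{eq:five}
|T_0|+\sigma+\tau \le 5 .
\end{equation}
Exchanging $x$ and $x'$ if necessary, we may assume $\sigma \le 2$. Let $J=\{f \in S : \sigma_f>0\}$ and $V_J=\sum_{f \in J}V_f$, so that $|J| \le \sigma \le 2$.

Let $v$ be row 1. The forms $Q_e(x,\cdot)$ with $e \ni v$ and $x \in X_v$ span the six-dimensional space $W=\bigoplus_{e \ni v}V_e$. If $f \in S \setminus J$ and $t \in T_f$, then $\lambda_t \in V_f$ vanishes on $X_v$. Hence $W$ lies in the span of the $\mu_t$ with $t \in T_0 \cup \bigcup_{f \in J}T_f$. Reducing modulo $V_J$ gives
\[
6-\dim(W \cap V_J) \le |T_0|+\tau .
\]
The edges at $v$ together with $J$ form a forest if $|J| \le 1$, and contain at most one cycle if $|J|=2$. So $\dim(W \cap V_J)$ is 0 in the first case and at most 2 in the second. In both cases it is at most $\sigma$. Thus $|T_0|+\sigma+\tau \ge 6$, contradicting~\eqref{eq:five}.

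\paragraph{Case 2: every support consists of two cells in different rows and columns.}
At least six of the 17 forms use the same pair of rows, say rows 2 and 3. After exchanging these rows if necessary, three of them have supports of the shape $\{(2,k),(3,k+1)\}$, with column indices modulo 3.

Suppose that two of these three have different values of $k$, and let $Z$ be their common kernel. Peeling row 1 lowers the dimension from 7 to 4. Label the cells $(2,k)$ and $(3,k+1)$ by nonzero multiples of $b_k$, for $k=1,2,3$. For suitable multiples, this labelling of type (G2) is admissible for the remaining space. So $\rho(Z) \ge 4+12$, contradicting~\eqref{eq:kill}.

Otherwise three forms have the same support $\{e,f\}$. Let $g$ be the cell in the row of $e$ and the column of $f$. Since $Q_g \ne 0$, some $w_t$ has $g$ in its support. The other cell of this support shares no line with $g$, so it is neither $e$ nor $f$. Put $S=E \setminus \{e,f\}$ and $Z=K^S \cap \ker w_t$. Four of the forms vanish on $Z$, so $\rho(Z) \le 13$ by~\eqref{eq:kill}. But Lemma~\ref{lem:proper} gives $\rho(Z) \ge 14$. \qed

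\section{Bilinear Algorithms up to $6 \times 6$}\label{sec:bilinear}

A bilinear algorithm of rank $r$ computes $r$ linear forms in $\mathbf{A}$ with $s_A$ additions and $r$ linear forms in $\mathbf{B}$ with $s_B$ additions. It multiplies them in pairs, and forms the outputs from the products with $s'$ additions. Multiplications by constants are free.

\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
We may assume that each product is nonzero and occurs in some output. Correctness means that
\[
\sum_{t=1}^r u_t(\mathbf{A})\,v_t(\mathbf{B})\,w_t(z)=\sum_{i,j,k}A_{ij}B_{jk}z_{ik}.
\]
By the transposition principle~\cite{KKB88}, the forms $w_t$ can be computed with $s_C=s'-r+ln$ additions. If $r \ge lmn$, then $s' \ge r-ln \ge l(m-1)n$, and we are done.

We claim the following. Suppose that all but $\nu$ entries of $\mathbf{A}$ are set to zero, and that the $u_t$ can then be computed with $\sigma$ additions. Then at least $n(\nu-\sigma/2)$ of the $u_t$ remain nonzero.

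We use induction on $\nu$, take $\sigma$ minimal, and identify values that differ by a nonzero constant factor. For any fixed nonzero $\mathbf{A}$, the right-hand side above is a bilinear form of rank at least $n$, so at least $n$ of the $u_t(\mathbf{A})$ are nonzero. If $\sigma=0$, this shows that each variable occurs $n$ times among the $u_t$, which proves the claim. If some variable is an operand of two additions, setting it to zero lowers $\nu$ by one and $\sigma$ by two, and induction applies.

Otherwise the first addition is $\alpha x+\beta y$, where the variables $x$ and $y$ enter no other addition. Take $x=\beta$, $y=-\alpha$ and all other entries zero. Then every addition has value zero, so at least $n$ of the $u_t$ are multiples of $x$ or of $y$. Say that at least $n/2$ are multiples of $x$. Setting $x=0$ removes these and lowers both $\nu$ and $\sigma$ by one. Induction gives at least $n/2+n(\nu-1-(\sigma-1)/2)=n(\nu-\sigma/2)$ nonzero forms, as claimed.

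With $\nu=lm$ we get $s_A \ge 2(lmn-r)/n$. By the symmetry of the trilinear identity, $s_B \ge 2(lmn-r)/l$ and $s_C \ge 2(lmn-r)/m$. Hence
\[
s_A+s_B+s' \ge l(m-1)n+(lmn-r)\Bigl(\frac2l+\frac2m+\frac2n-1\Bigr) \ge l(m-1)n . \qedhere
\]
\end{proof}

For unrestricted circuits, the smallest open square case is $36 \le \Add(4,4,4) \le 48$.

\appendix

\section{Verification of the Labelling in Table~\ref{tab:labels}}

The domain of $\partial_a$ has dimension $6 \cdot 10=60$, and we need rank $6 \cdot 8=48$. So we must show that the kernel has dimension 12. We write $b_ib_j$ for $b_i \wedge b_j$, and $r_i$ and $c_k$ for the values of $\varphi$ at row $i$ and column $k$.

Let $\varphi$ lie in the kernel, so that $\delta_e\varphi \in a_e \wedge L$ for all eight cells. Put
\[
\eta_1=c_1-r_1, \qquad \eta_2=r_1-c_2, \qquad \eta_3=c_2-r_2, \qquad \eta_4=r_2-c_1 .
\]
Then $\eta_i \in b_i \wedge L$ and $\sum_i\eta_i=0$. Comparing coefficients gives
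\[
\eta_i=\sum_{j \le 4,\; j \ne i}\gamma_{ij}\,b_ib_j \quad \text{with } \gamma_{ij}=\gamma_{ji}.
\]

The two labels of row 3 force $c_1-c_2=\eta_1+\eta_2$ to vanish modulo $b_5$ and $b_1+b_3$. Substituting $b_3=-b_1$ gives
\[
\gamma_{23}\,b_1b_2+\gamma_{14}\,b_1b_4+\gamma_{24}\,b_2b_4=0 .
\]
The two labels of column 3 force $r_1-r_2=\eta_2+\eta_3$ to vanish modulo $b_5$ and $b_2+b_4$. Substituting $b_4=-b_2$ gives
\[
-\gamma_{12}\,b_1b_2-\gamma_{13}\,b_1b_3+\gamma_{34}\,b_2b_3=0 .
\]

Hence all six coefficients vanish, and $r_1=r_2=c_1=c_2$. This common value has 10 degrees of freedom. After subtracting it from all six vertices, $r_3$ is an arbitrary multiple of $a_{31} \wedge a_{32}$ and $c_3$ is an arbitrary multiple of $a_{13} \wedge a_{23}$. The kernel therefore has dimension $10+1+1=12$, in every characteristic.

\end{document}
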